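# Identifying Spouses' Risk Preferences and Bargaining Weights from Household Demand for One Risky Asset

Claude

*Autonomous unpublished manuscript*

## Abstract

Aliyev (2026) proposes that a household with shared consumption chooses the risky share at which its members' weighted marginal risk premia sum to zero. I ask whether this rule can be inverted. The data are the household's demand for one risky asset at all wealth levels and expected returns. Weights are constant, utilities are smooth and otherwise nonparametric, and returns are bounded below with finite moments. I assume that no two members' risk aversion functions agree to infinite order at a point. If the return has nonzero skewness and nonzero excess kurtosis, demand identifies a couple among all couples, with explicit formulas for both spouses' risk aversions and weights. For a generic return distribution, and for every two-outcome return with unequal probabilities, demand identifies the number of members, their preferences and their weights, with no bound on household size. Some condition on the asset is necessary: two different CRRA couples have the same demand for every uniformly distributed return.

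## 1 Introduction

Estimates of bargaining power in household finance usually rely on individual data. Gu, Peng and Zhang (2024), for example, observe each spouse's risk aversion in a survey and ask whose preferences the joint portfolio reflects. Under the classical collective model with shared consumption, some such information is indispensable. A household that maximizes $\sum_i\lambda_i\mathbb E[U_i(C)]$ acts exactly like one investor with utility $\sum_i\lambda_iU_i$. Without functional form assumptions, its choices do not even reveal that it has two members.

Aliyev (2026) shows that the collective risky share can rise with a member's risk aversion, and offers the *equal marginal risk premia* solution in its place. One motivation is identification: given the first spouse's risk aversion, a monotonic rule pins down the second's. The new solution is also shown to be close to the choice of one investor with the weighted average risk aversion. This suggests that the average is all that portfolio data can reveal.

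This paper asks how much the exact rule reveals when nothing is known about any member. For most assets, it reveals the whole household.

As a preview, consider two CRRA couples. The first has risk aversions $(4,7)$ and weights $(2/3,1/3)$. The second has risk aversions $(3,6)$ and weights $(1/3,2/3)$. Both average to 5, but power lies with the bolder spouse in one and with the more cautious spouse in the other. Take a portfolio that pays 100 or 200, and ask at what cost the household would choose exactly that portfolio. With even odds, the answers are 104.1 and 104.5, against 103.0 for a single investor with risk aversion 5. When the high payoff has probability 0.9, they are 124.5, 123.2 and 122.0. The three households can be told apart.

I show that this requires neither CRRA utility nor variation in probabilities. The results concern *regular* households, in which no two members' risk aversion functions agree to infinite order at a point. This covers all households with analytic utilities and all whose members are strictly ranked by risk aversion.

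First, I treat couples. Demand near a zero expected excess return reveals average risk aversion. Nonzero skewness then reveals how much the spouses disagree, and nonzero excess kurtosis reveals their weights. Lognormal returns satisfy both conditions. The skewness condition cannot be dropped.

Second, I allow any number of members. For each bound on household size, identification can fail only if finitely many moments of the return satisfy one polynomial equation. That equation does not depend on preferences. A generic asset therefore identifies all regular households at once. I also show that every two-outcome asset with unequal probabilities does so.

The paper contributes to two literatures. The first recovers one investor's utility from asset demand (Green, Lau and Polemarchakis, 1979; Dybvig and Polemarchakis, 1981), and more recently her beliefs as well (Kubler and Polemarchakis, 2017). The idea of reading risk aversion from demand near the riskless portfolio is due to Dybvig and Polemarchakis. I recover arbitrarily many utility functions and their weights from one demand function.

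The second literature identifies the members of a group. Chiappori and Ekeland (2009) show that efficiency alone does not suffice, and obtain generic identification when each member has an exclusive good. Blundell, Chiappori and Meghir (2005) handle public goods through observed individual labor supplies together with separability or a distribution factor. I use none of these, at the price of assuming a specific decision rule. Sandomirskiy and Ushchev (2024) ask when market demand for private goods determines the distribution of preferences. With two outcomes, my problem resembles a mixture of Bradley–Terry models, for which Zhang, Zhang, Loh and Liang (2022) prove generic identifiability with two components and at least five items. I treat any number of components, using a continuum of items and unequal odds. The use of differential algebra to study identification goes back to work in control theory, such as Ljung and Glad (1994).

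Section 2 sets up the problem. Section 3 treats couples, Section 4 treats households of any size, and Section 5 concludes. Proofs are in the Appendix.

## 2 Background

A **household** $H$ is a finite list of members $i=1,\dots,n$ with constant weights $\lambda_i>0$ that sum to one. Each utility $U_i$ is infinitely differentiable on $(0,\infty)$, with $U_i'>0>U_i''$. Absolute risk aversion is the function $A_i=-U_i''/U_i'$.

Members with the same function $A_i$ are merged and their weights added. Two households are *equal* if they have the same pairs $(\lambda_i,A_i)$ up to order. Since $A_i$ determines $U_i$ up to a positive affine transformation, equal households have the same preferences and weights.

A household is **regular** if, for every $i\ne j$ and every $c>0$, either $A_i-A_j$ or one of its derivatives is nonzero at $c$. Risk aversion functions may cross, and members may come from different parametric families.

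The safe rate is zero. The risky asset has excess return
$$\tilde x=\mu+\sigma\tilde z .$$
The shock $\tilde z$ has mean 0 and variance 1, is bounded below, and has finite moments $z_k=\mathbb E[\tilde z^k]$ of all orders. Thus $z_3$ is skewness and $z_4-3$ is excess kurtosis. The distribution of $\tilde z$ and the scale $\sigma>0$ are fixed and known. Varying $\mu$ amounts to varying the price of a fixed payoff.

With wealth $W$ and risky share $\alpha$, all members consume $C=W(1+\alpha\tilde x)$. Let $V_i(W,\alpha)=\mathbb E[U_i(C)]$. Aliyev's (2026) rule is
$$\sum_i\lambda_i\pi_i=0,\qquad \pi_i=-\frac{\partial V_i/\partial\alpha}{\partial V_i/\partial W}.\tag{1}$$

The household's **demand** assigns to each $W>0$ and $\mu>0$ the set of $\alpha>0$ that solve (1) and keep $C$ bounded away from zero.[^1]

[^1]: For bounded $\tilde z$, fixed $W$ and small $\mu$, this set is a single point. Every solution lies between the members' own optimal shares, which tend to zero with $\mu$, and $\partial\pi_i/\partial\alpha>0$ at $\alpha=\mu=0$.

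It is easier to work with inverse demand. Write consumption as $C=w+t\tilde z$, where $w=W(1+\alpha\mu)$ is its mean and $t=W\alpha\sigma$ is its standard deviation. For $t>0$ with $C$ bounded away from zero, define
$$\Phi(w,t)=\sum_i\lambda_i\,\frac{\mathbb E[U_i'(C)]}{\mathbb E[U_i'(C)\,C]}.\tag{2}$$

**Lemma 1.** *Condition (1) is equivalent to $\Phi(w,t)=1/W$. Two households have the same demand if and only if they have the same function $\Phi$.*

*Proof.* See Appendix A.

Thus $1/\Phi$ is the cost at which the household would choose the portfolio $C$, as in the example of the introduction. Each member enters (2) through a ratio of expectations. A sum of such ratios cannot in general be collapsed into one, and this is the source of identification.

## 3 Couples

### 3.1 Skewness, Kurtosis and the Bargaining Weight

Let $M_k(w)=\sum_i\lambda_iA_i(w)^k$. Appendix B shows that, as $t\downarrow0$,
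$$w^2\Phi(w,t)=w+\varphi_2t^2+\varphi_3t^3+\varphi_4t^4+O(t^5),$$
where primes denote derivatives in $w$ and
$$
\begin{aligned}
\varphi_2&=M_1,\\
\varphi_3&=-\frac{z_3}{2}\,(M_2-M_1'),\\
\varphi_4&=\frac{z_4-3}{6}\Big(M_3-\frac32M_2'+M_1''\Big)+\frac{M_1''-M_2'}{2}+\frac{M_2}{w}.
\end{aligned}\tag{3}
$$

This system is triangular. The first line is the Arrow–Pratt term behind the average risk aversion approximation. The second gives $M_2$ if $z_3\ne0$, and the third then gives $M_3$ if $z_4\ne3$.

**Proposition 1.** *Suppose $z_3\ne0$.*

*(i) A household with two or more members never has the same demand as a single investor.*

*(ii) If also $z_4\ne3$, a regular household with at most two members does not share its demand with any other household with at most two members.*

*Proof.* See Appendix B.

The inversion is explicit. Let $v=M_2-M_1^2$ and $\tau=M_3-3M_1M_2+2M_1^3$. At any $w$ with $A_1(w)<A_2(w)$, we have $v=\lambda_1\lambda_2(A_2-A_1)^2$ and $\tau=\lambda_1\lambda_2(\lambda_1-\lambda_2)(A_2-A_1)^3$. Hence
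$$
\lambda_1=\frac12\left(1+\frac{\tau}{\sqrt{\tau^2+4v^3}}\right),\qquad
A_1=M_1-\sqrt{\frac{v\lambda_2}{\lambda_1}},\qquad
A_2=M_1+\sqrt{\frac{v\lambda_1}{\lambda_2}}.\tag{4}
$$
The less risk averse spouse has the larger weight exactly when $\tau>0$.

### 3.2 Assets That Hide the Household

Without skewness, identification can fail even under CRRA utility and even with data on large positions.

**Proposition 2.** *Let all members have CRRA utility, with coefficients $\gamma_i$.*

*(i) If $\tilde z$ is uniform, the couple with $\gamma=(7/4,\,5/2)$ and $\lambda=(1/2,\,1/2)$ has the same demand as the couple with $\gamma=(3/2,\,9/4)$ and $\lambda=(1/6,\,5/6)$.*

*(ii) If $\tilde z=\pm1$ with equal probabilities, then for every $\epsilon\in(0,1)$ the equally weighted couple with $\gamma=(1-\epsilon,1+\epsilon)$ has the same demand as a single log investor.*

*Proof.* See Appendix B.

In part (i), an egalitarian couple is indistinguishable, at every price and wealth level, from one in which a spouse holds five sixths of the power. The uniform distribution has $z_4=9/5$, so nonzero excess kurtosis alone is not enough.

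### 3.3 Literature Implications

Aliyev (2026) shows that several criteria give approximately the same risky share as (1). They differ sharply in what they reveal. The average risk aversion approximation retains only $M_1$. The expected product of utilities used by Addoum (2017) is the expectation of one function of consumption. Like the classical collective criterion, it cannot separate the members without functional form assumptions. By Proposition 1(i), a skewed asset distinguishes a couple that follows (1) from every single investor with smooth, increasing and strictly risk averse utility.

The weight first appears two orders of $t$ beyond the Arrow–Pratt term. Small stakes therefore carry little information about it, which is consistent with the accuracy of the approximation. Demand also cannot attach names to members. To estimate a gender gap, one still needs to know which spouse is the more risk averse at some consumption level.

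## 4 Households of Any Size

### 4.1 Generic Assets

It is tempting to continue (3) and solve for $M_4,M_5,\dots$ in turn. This does not work directly, because higher coefficients contain terms such as $\sum_i\lambda_i(A_i')^2$ that are not derivatives of the $M_k$. The conclusion nevertheless survives for generic assets.

**Proposition 3.** *For each $N$ there is a nonzero polynomial $Q_N$, with rational coefficients and in finitely many of $z_3,z_4,\dots$, with the following properties.*

*(i) Suppose $Q_N\ne0$ at the asset's moments. If two households with at most $N$ members in total have the same demand, and one of them is regular, then they are equal.*

*(ii) Fix $\ell>1$, and give the distributions on $[-\ell,\ell]$ with mean 0 and variance 1 the weak topology. Those with $Q_N\ne0$ form an open dense set. Those with $Q_N\neq0$ for all $N$ form a dense $G_\delta$ set. For each asset in the latter set, no regular household shares its demand with any other household of any size.*

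*Proof.* See Appendix C.

Genericity here concerns the asset alone. No regular household is excluded, so parametric families such as CARA, CRRA and HARA are covered.

The idea of the proof is as follows. Equality of demands imposes infinitely many differential equations on finitely many risk aversion functions. By a finiteness theorem of differential algebra, the relations among those functions can involve only finitely many moments of a generic asset. The equality must then survive an arbitrary change in a high moment. As a function of that moment, each member's term in (2) has a pole at a location that identifies the member, so the terms cannot cancel. Members for whom $cU_i'(c)$ is a polynomial have no such pole and need a separate argument.

### 4.2 Two-Outcome Assets

Proposition 3 does not name a particular asset. The next result gives a family of them, and it includes gambles that are common in experiments.

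**Proposition 4.** *Suppose $\tilde z$ takes two values with unequal probabilities. Then no regular household shares its demand with any other household of any size.*

*Proof.* See Appendix D.

Together with Proposition 2(ii), this settles the two-outcome case: such an asset identifies all regular households if and only if it is not a fair coin.

To see the structure, let consumption be $a$ with probability $1-p$ and $b>a$ with probability $p$. Put $\kappa=(1-p)/p$ and $g_i(c)=cU_i'(c)$. Then
$$\Phi=\frac1a-\Big(\frac1a-\frac1b\Big)\sum_i\lambda_i\,\frac{g_i(b)}{g_i(b)+\kappa g_i(a)}.\tag{5}$$
When $\kappa=1$, replacing $g_i$ by $1/g_i$ reflects the member's term around $1/2$. This symmetry drives Proposition 2(ii). Unequal odds remove it.

If an experimenter can also vary $p$, a standard partial fractions argument shows that very little data is needed. Fix $a<b$ and let $\theta_i=g_i(a)/g_i(b)$. The sum in (5) is $\sum_i\lambda_i/(1+\kappa\theta_i)$. For two couples, the difference of these sums is a rational function of $\kappa$ whose numerator has degree at most three and vanishes at $\kappa=0$. Agreement at three probabilities makes it vanish identically, so poles and residues match. Three valuations therefore reveal the weights of any couple with $\theta_1\ne\theta_2$.

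## 5 Conclusion

The equal marginal risk premia rule was introduced to repair a comparative static. It also makes the members of a household visible in its portfolio. For regular households with constant weights, demand for one asset identifies a couple among couples when the return has nonzero skewness and excess kurtosis. It identifies a household of any size when the return is generic or is a biased coin. Uniform returns and fair coins can hide the household.

Three questions remain. I have not determined whether the kurtosis condition in Proposition 1 is necessary. I have not computed the polynomials $Q_N$, so the results do not say whether a lognormal asset identifies households with three or more members. Finally, the results assume exact observation of demand, and estimation from noisy choices requires separate work.

## References

Addoum, J. M. (2017). Household portfolio choice and retirement. *Review of Economics and Statistics*, 99(5).

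Aliyev, A. (2026). Portfolio choice of spouses with heterogeneous risk preferences over shared household consumption. arXiv:2608.12411.

Blundell, R., Chiappori, P.-A., & Meghir, C. (2005). Collective labor supply with children. *Journal of Political Economy*, 113(6).

Chiappori, P.-A., & Ekeland, I. (2009). The microeconomics of efficient group behavior: Identification. *Econometrica*, 77(3).

Dybvig, P., & Polemarchakis, H. (1981). Recovering cardinal utility. *Review of Economic Studies*, 48(1).

Green, J. R., Lau, L. J., & Polemarchakis, H. (1979). On the recoverability of the von Neumann–Morgenstern utility function from asset demands. In *General Equilibrium, Growth, and Trade*. Academic Press.

Gu, R., Peng, C., & Zhang, W. (2024). The gender gap in household bargaining power: A revealed-preference approach. *Review of Financial Studies*.

Kaplansky, I. (1957). *An Introduction to Differential Algebra*. Hermann.

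Kubler, F., & Polemarchakis, H. (2017). The identification of beliefs from asset demand. *Econometrica*, 85(4).

Ljung, L., & Glad, T. (1994). On global identifiability for arbitrary model parametrizations. *Automatica*, 30(2).

Mumford, D. (1970). *Abelian Varieties*. Oxford University Press.

Sandomirskiy, F., & Ushchev, P. (2024). The geometry of consumer preference aggregation. arXiv:2405.06108.

Zhang, X., Zhang, X., Loh, P.-L., & Liang, Y. (2022). On the identifiability of mixtures of ranking models. arXiv:2201.13132.

## Appendix

### A. Preliminaries

#### Lemma 1

*Proof.* Marginal utility is bounded on any half-line bounded away from zero, so we may differentiate under the expectation. This gives $\partial V_i/\partial\alpha=W\mathbb E[U_i'(C)\tilde x]$ and $\partial V_i/\partial W=\mathbb E[U_i'(C)C]/W$. Since $\tilde x=(C-W)/(\alpha W)$,
$$\pi_i=\frac W\alpha\left(W\,\frac{\mathbb E[U_i'(C)]}{\mathbb E[U_i'(C)C]}-1\right).$$
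So (1) is equivalent to $\Phi(w,t)=1/W$, and $\Phi$ determines demand.

Conversely, take any $(w,t)$ in the domain of $\Phi$. As $U_i'$ is strictly decreasing, $\mathbb E[U_i'(C)C]<w\,\mathbb E[U_i'(C)]$. Hence $W:=1/\Phi(w,t)<w$. Put $\alpha=t/(W\sigma)$ and $\mu=\sigma(w-W)/t>0$. Then $W(1+\alpha\tilde x)=w+t\tilde z$, so $\alpha$ is demanded at $(W,\mu)$. Any household with the same demand also demands $\alpha$ there, and so has the same value $1/W$ at $(w,t)$. ∎

#### Expansion of inverse demand

For a member with risk aversion $A$, define functions of $w$ by
$$\beta_{-1}=0,\qquad\beta_0=1,\qquad (k+1)\beta_{k+1}=\beta_k'-A\beta_k,\qquad \eta_k=w\beta_k+\beta_{k-1}.\tag{6}$$
Then $\eta_0=w$, and direct substitution gives
$$(k+1)\eta_{k+1}=\eta_k'-A\eta_k.\tag{7}$$
Define the formal power series
$$X=\sum_{k\ge0}z_k\beta_kt^k,\qquad Y=\sum_{k\ge0}z_k\eta_kt^k.$$

**Lemma 2.** *For each $w>0$, the function $\Phi(w,t)$ has the asymptotic expansion $\sum_i\lambda_iX_i/Y_i$ as $t\downarrow0$.*

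*Proof.* By induction, $\beta_k$ and $\eta_k$ are the $k$-th Taylor coefficients at $w$ of $U'(c)/U'(w)$ and $cU'(c)/U'(w)$. Both functions are smooth and grow at most linearly on $[w/2,\infty)$. On that half-line, their Taylor remainders of any order $K$ are therefore bounded by a constant times $|c-w|^{K+1}$. For small $t$ we have $C\ge w/2$. Taking expectations gives the expansions $X$ and $Y$, and division is allowed because $Y$ has constant term $w>0$. ∎

#### From local to global identification

Fix two households $H$ and $\hat H$. Call an open interval *clean* if any two risk aversion functions from the two households either coincide on it or differ at each of its points. Every open interval contains a clean one: go through the pairs, and whenever a pair does not coincide on the current interval, shrink it so that their difference has no zero.

On a clean interval, sort the members of both households into groups with the same risk aversion there. A group's *net weight* is its weight in $H$ minus its weight in $\hat H$. Call the group *unmatched* if its net weight is nonzero.

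**Lemma 3.** *If $H$ is regular and no clean interval has an unmatched group, then $H=\hat H$.*

*Proof.* Fix a member $\hat A$ of $\hat H$. Let $S_i$ be the set of points at which $\hat A-A_i$ vanishes with all its derivatives. The sets $S_i$ are closed, and they are disjoint by regularity. On each clean interval, $\hat A$ coincides with some $A_i$, since otherwise its group would be unmatched. The union of the $S_i$ is thus dense and closed, so it equals $(0,\infty)$. By connectedness, $\hat A=A_i$ everywhere for one $i$.

Now take any clean interval. By regularity, the members of $H$ lie in different groups. Each group therefore contains one member of $H$ and at most one member of $\hat H$, with the same risk aversion function. Zero net weight forces the second member to be present and to have the same weight. ∎

### B. Couples

#### Proposition 1

*Proof.* From (6),
$$\beta_1=-A,\qquad \beta_2=\frac{A^2-A'}{2},\qquad \beta_3=\frac{-A^3+3AA'-A''}{6}.$$
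Since $z_1=0$ and $z_2=1$, we have $X=1+\beta_2t^2+O(t^3)$ and
$$Y-wX=\beta_1t^2+z_3\beta_2t^3+z_4\beta_3t^4+O(t^5).$$
Dividing by $X$ and inverting,
$$w^2\frac XY=w-\beta_1t^2-z_3\beta_2t^3+\Big(\beta_1\beta_2-z_4\beta_3+\frac{\beta_1^2}{w}\Big)t^4+O(t^5).$$
Here
$$\beta_1\beta_2-z_4\beta_3=\frac{z_4-3}{6}\,(A^3-3AA'+A'')-AA'+\frac{A''}{2}.$$
The weights are constant, so $\sum_i\lambda_iA_iA_i'=M_2'/2$. Averaging over members and using Lemma 2 gives (3).

(i) By Lemma 1 and (3), households with the same demand have the same $M_1$ and $M_2$. A single investor has $M_2=M_1^2$ everywhere. For any household, this identity forces all the $A_i$ to coincide.

(ii) The two households now also have the same $M_3$. Fix a point $w$ in a clean interval. There are at most four groups, with distinct values $A_j(w)$ and net weights $\nu_j$. They satisfy $\sum_j\nu_jA_j(w)^k=0$ for $k=0,1,2,3$. By the Vandermonde determinant, all $\nu_j$ vanish. Lemma 3 completes the proof. ∎

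#### Proposition 2

*Proof.* Let $a<b$ be the extreme values of $C$, and let $r_\gamma=\mathbb E[C^{-\gamma}]/\mathbb E[C^{1-\gamma}]$. Then $\Phi=\sum_i\lambda_ir_{\gamma_i}$.

(i) For $C$ uniform on $[a,b]$ and $\epsilon\in(0,1)$, integration gives
$$\frac{1+\epsilon}{\epsilon}\,r_{2+\epsilon}=\frac{b^\epsilon/a-a^\epsilon/b}{b^\epsilon-a^\epsilon},\qquad
\frac{1-\epsilon}{\epsilon}\,r_{2-\epsilon}=\frac{a^\epsilon/a-b^\epsilon/b}{b^\epsilon-a^\epsilon}.$$
The first expression minus the second is $1/a+1/b$, whatever the value of $\epsilon$. Taking $\epsilon=1/2$ and $\epsilon=1/4$ yields $3r_{5/2}-r_{3/2}=5r_{9/4}-3r_{7/4}$. Equivalently,
$$\tfrac12r_{7/4}+\tfrac12r_{5/2}=\tfrac16r_{3/2}+\tfrac56r_{9/4}.$$

(ii) For a fair coin,
$$r_{1+\epsilon}+r_{1-\epsilon}=\frac{b^\epsilon/a+a^\epsilon/b}{a^\epsilon+b^\epsilon}+\frac{a^\epsilon/a+b^\epsilon/b}{a^\epsilon+b^\epsilon}=\frac1a+\frac1b=2r_1.$$

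In both cases Lemma 1 gives equality of demands. ∎

### C. Generic Assets

I use three standard facts (Kaplansky, 1957, Chapters I, II and VII). Let $\mathcal R$ be a ring of differential polynomials in finitely many indeterminates over a differential field of characteristic zero.

- **(F1)** A derivation of $\mathcal R$ that preserves an ideal also preserves its radical.
- **(F2)** The radical of a differential ideal is an intersection of prime differential ideals.
- **(F3)** (Ritt–Raudenbush.) Every radical differential ideal is the radical of the differential ideal generated by finitely many of its elements.

For the next lemma, treat $z_3,z_4,\dots$ as indeterminates, keeping $z_0=z_2=1$ and $z_1=0$. Let $F=\mathbb Q(z_3,z_4,\dots)$, with zero derivation. Fix $m\ge1$, and let $\mathcal R$ be the ring of differential polynomials over $F$ in $w,\nu_1,\dots,\nu_m,A_1,\dots,A_m$. Define $\beta_{j,k}$, $\eta_{j,k}$, $X_j$ and $Y_j$ from $A_j$ as in Appendix A.

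Let $I$ be the differential ideal generated by $w'-1$, by the $\nu_j'$, and by the coefficients of all powers of $t$ in
$$\mathcal E=\sum_j\nu_jX_j\prod_{l\ne j}Y_l.$$
Finally, put
$$\Delta=w\prod_j\nu_j\prod_{j<l}(A_j-A_l).$$

**Lemma 4.** *Some power of $\Delta$ lies in $I$.*

*Proof.* Suppose not. By (F2), there is a prime differential ideal $\mathfrak p\supseteq I$ with $\Delta\notin\mathfrak p$. Let $L$ be the fraction field of $\mathcal R/\mathfrak p$. It is a differential field containing $F$. In $L$ we have $w'=1$, the $\nu_j$ are nonzero constants, the $A_j$ are distinct, and (6) and (7) hold. Moreover,
$$\sum_j\nu_j\frac{X_j}{Y_j}=0\quad\text{in }L[[t]].\tag{8}$$

*Step 1: high moments can be varied freely.* By (F3), $\mathfrak p$ is the radical of the differential ideal generated by finitely many elements. For all large $k$, the indeterminate $z_k$ occurs in none of them. Fix such a $k\ge3$, and let $D=\partial/\partial z_k$ act on the coefficients of elements of $\mathcal R$.

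The derivation $D$ commutes with differentiation and annihilates the generators. It therefore preserves the differential ideal they generate and, by (F1), preserves $\mathfrak p$. So all coefficients of $D^r\mathcal E$ lie in $\mathfrak p$ for every $r\geq0$.

Since $\mathcal E$ is polynomial in $z_k$, Taylor's formula shows that it still vanishes over $L$ when $z_k$ is replaced by $z_k+s$, for a new indeterminate $s$. This replacement adds $st^k\beta_{j,k}$ to $X_j$ and $st^k\eta_{j,k}$ to $Y_j$. Renaming $st^k$ as $s$, we obtain
$$\sum_j\nu_j\,\frac{X_j+s\beta_{j,k}}{Y_j+s\eta_{j,k}}=0\tag{9}$$
as an identity of rational functions of $s$ over $L((t))$.

*Step 2: $\eta_{j,k}=0$ for every $j$ and every such $k$.* Suppose $\eta_{j,k}\ne0$. By (7), a zero term in the sequence $(\eta_{j,r})_r$ is followed only by zeros, so $\eta_{j,2}\ne0$. Also $\beta_{j,k-1}\ne0$, since otherwise (6) would give $\beta_{j,k}=0$ and $\eta_{j,k}=0$.

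The $j$-th denominator in (9) vanishes at $s=-Y_j/\eta_{j,k}$. At this point the numerator has constant term
$$1-\frac{w\beta_{j,k}}{\eta_{j,k}}=\frac{\beta_{j,k-1}}{\eta_{j,k}}\ne0.$$
So the $j$-th term has a pole there, and some term $l\ne j$ must have the same pole. That is, $\eta_{l,k}\ne0$ and $Y_l/\eta_{l,k}=Y_j/\eta_{j,k}$.

Both $Y_l$ and $Y_j$ have constant term $w$, so $Y_l=Y_j$. Comparing coefficients of $t^2$ and $t^3$ gives $\eta_{l,2}=\eta_{j,2}$ and $\eta_{l,3}=\eta_{j,3}$. Then (7) gives $(A_j-A_l)\eta_{j,2}=0$, a contradiction.

The left side of (9) is thus linear in $s$, and its slope must vanish:
$$\sum_j\nu_j\frac{\beta_{j,k}}{Y_j}=0\quad\text{for all large }k.\tag{10}$$

*Step 3: reduction to polynomials.* Let $d_j$ be the last index with $\eta_{j,d_j}\ne0$, and write $\omega_j=\eta_{j,d_j}$. By (7), $\omega_j'=A_j\omega_j$. Therefore
$$\Big(\frac{\eta_{j,k}}{\omega_j}\Big)'=(k+1)\frac{\eta_{j,k+1}}{\omega_j},\qquad
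\Big(\frac{\beta_{j,k}}{\omega_j}\Big)'=(k+1)\frac{\beta_{j,k+1}}{\omega_j}.$$

Let $\mathcal K\supseteq F$ be the field of constants of $L$. The element $w$ is transcendental over $\mathcal K$, because $w'\ne0$. The first relation shows that the $d_j$-th derivative of $w/\omega_j$ equals $d_j!$. Hence $w/\omega_j=g_j(w)$ for a monic polynomial $g_j$ of degree $d_j$ over $\mathcal K$, and
$$\frac{\eta_{j,k}}{\omega_j}=\frac{g_j^{(k)}(w)}{k!},\qquad \frac{\beta_{j,k}}{\omega_j}=\frac1{k!}\Big(\frac{g_j(w)}{w}\Big)^{(k)}.$$
The $g_j$ are distinct, since $g_j$ determines $A_j=\omega_j'/\omega_j$.

Write $g_j(w)=g_j(0)+wh_j(w)$. For a polynomial $f$ over $\mathcal K$, put
$$\langle f\rangle=\sum_kz_kt^k\frac{f^{(k)}(w)}{k!}\in\mathcal K[w,t].$$
Then
$$Y_j=\omega_j\langle g_j\rangle,\qquad X_j=\omega_j\Big(\langle h_j\rangle+g_j(0)\sum_kz_k(-t)^kw^{-k-1}\Big).$$
For large $k$, we also have $\beta_{j,k}=\omega_jg_j(0)(-1)^kw^{-k-1}$. Substituting into (10) and then into (8) gives
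$$\sum_j\nu_j\frac{g_j(0)}{\langle g_j\rangle}=0,\qquad\sum_j\nu_j\frac{\langle h_j\rangle}{\langle g_j\rangle}=0.\tag{11}$$

*Step 4: the denominators in (11) are pairwise coprime.* If $f\ne0$ has degree $d$, the homogeneous part of $\langle f\rangle$ of highest degree is a nonzero multiple of
$$B_d(w,t)=\sum_k\binom dkz_kt^kw^{d-k}.$$

For $e<d$, the forms $B_e$ and $B_d$ are coprime. This is clear for $d\le2$, since $B_0=1$, $B_1=w$ and $B_2=w^2+t^2$. For $d\ge3$, both forms are monic in $w$, so a common factor would give a common root of $B_e(\cdot,1)$ and $B_d(\cdot,1)$. As a root of the first, it is algebraic over $\mathbb Q(z_k:k<d)$. The second equation would then make $z_d$ algebraic over this field, which is false.

It follows that $\langle f\rangle$ and $\langle \hat f\rangle$ are coprime whenever $f$ and $\hat f$ are nonzero and have different degrees. This covers $\langle g_j\rangle$ and $\langle g_l\rangle$ when $d_j\ne d_l$. When $d_j=d_l$ and $j\neq l$, apply it to $g_j$ and $g_j-g_l$, which is nonzero and has lower degree.

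Clearing denominators in the second identity of (11) now shows that $\langle g_j\rangle$ divides $\langle h_j\rangle$ for each $j$. If $d_j\ge1$, then $\langle h_j\rangle$ is nonzero and has degree $d_j-1$, so this is impossible. Thus every $g_j$ equals 1. Since the $g_j$ are distinct, $m=1$. The first identity of (11) then reads $\nu_1=0$, a contradiction. ∎

#### Proposition 3

*Proof.* (i) By Lemma 4, some power $\Delta^r$ is a finite combination of the generators of $I$ and their derivatives. Clearing denominators gives a nonzero polynomial $q_m\in\mathbb Q[z_3,z_4,\dots]$ such that $q_m\Delta^r$ is such a combination, with all coefficients polynomial in the $z_k$. Put $Q_N=q_1\cdots q_N$.

Now let the $z_k$ be the asset's moments, with $Q_N\ne0$. Take two households with the same demand and at most $N$ members in total, one of them regular. Suppose a clean interval $J$ has $m\ge1$ unmatched groups, with net weights $\nu_j$ and risk aversions $A_j$. Then $m\le N$.

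By Lemmas 1 and 2, $\sum_j\nu_jX_j/Y_j=0$ as a formal series at every $w\in J$. So all generators of $I$, evaluated at these functions, vanish on $J$, and so do their derivatives. Hence $q_m\Delta^r=0$ on $J$. But $q_m\ne0$, and $\Delta$ has no zero on $J$. This contradiction shows that there are no unmatched groups, and Lemma 3 applies.

(ii) Let $\mathcal P$ be the stated set of distributions. It is convex, compact and metrizable, and moments are continuous on it. So $\{Q_N\ne0\}$ is open.

Suppose $Q_N$ involves only $z_3,\dots,z_K$. The set $\mathcal P$ contains a distribution with at least $K+1$ atoms: mix a symmetric distribution on $K+1$ points of $(-1,1)$ with a fair coin on $\pm\ell$, in the proportion that gives variance 1. By the Vandermonde determinant, small changes in the masses of $K+1$ atoms can move $(z_3,\dots,z_K)$ over an open set while fixing $z_0,z_1,z_2$. Hence $Q_N\ne0$ at some $P^\ast\in\mathcal P$.

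Along the segment from any $P\in\mathcal P$ to $P^\ast$, the function $Q_N$ is a nonzero polynomial in the mixing weight. It is therefore nonzero arbitrarily close to $P$, which proves density. The remaining claims follow from Baire's theorem and part (i). ∎

### D. Two-Outcome Assets

I use the fact that any two distinct points of an irreducible complex algebraic variety lie on an irreducible curve contained in it (Mumford, 1970, §6).

#### Proposition 4

*Proof.* Take two households with the same demand, one of them regular. Suppose a clean interval $J$ has $m\ge1$ unmatched groups, with net weights $\nu_j$. Net weights sum to zero, so $m\ge2$. By Lemma 3, it suffices to reach a contradiction.

Within a group, the functions $cU'(c)$ are proportional on $J$. Choose one, $g_j$, for each unmatched group, and put $g=(g_1,\dots,g_m)$. For $j\ne l$, the derivative of $\log(g_j/g_l)$ is $A_l-A_j$, which has no zero on $J$. So $g_j/g_l$ is strictly monotonic on $J$.

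Every pair $0<a<b$ arises from some $(w,t)$. By Lemma 1 and (5), the polynomial
$$P(x,y)=\sum_j\nu_jy_j\prod_{l\ne j}(y_l+\kappa x_l)$$
vanishes at $(g(a),g(b))$ for all $a<b$ in $J$. Here $\kappa>0$ and $\kappa\ne1$.

*Step 1: extend the identity to a complex variety.* Descending chains of algebraic sets terminate. We may therefore choose an open interval $J_0\subseteq J$ for which the Zariski closure $\Gamma\subseteq\mathbb C^m$ of $g(J_0)$ is minimal. Every open subinterval of $J_0$ then has an image with the same closure.

The set $\Gamma$ is irreducible. Otherwise, the preimages of two proper algebraic subsets would be relatively closed sets covering $J_0$. One of them would contain an interval, contrary to minimality.

Take open subintervals $J_1,J_2$ of $J_0$, with $J_1$ to the left of $J_2$. Since $P$ vanishes on $g(J_1)\times g(J_2)$, it vanishes on $\Gamma\times\Gamma$.

*Step 2: two members share infinitely many poles.* Fix $a<b$ in $J_0$. The ratios $g_j(b)/g_j(a)$ are pairwise distinct, so after relabeling $g_1(a)\ne g_1(b)$. Let $\Gamma_0\subseteq\Gamma$ be an irreducible curve through $g(a)$ and $g(b)$. The first coordinate is nonconstant on $\Gamma_0$, so it takes all but finitely many complex values there.

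Hence, for infinitely many $\xi\ne0$, there are $x,y\in\Gamma_0$ with $x_1=\xi$ and $y_1=-\kappa\xi$. At such a pair,
$$0=P(x,y)=\nu_1y_1\prod_{l\ne1}(y_l+\kappa x_l).$$
So there is one index $l\ne1$ for which $(y_1,y_l)=-\kappa(x_1,x_l)$ holds for infinitely many $\xi$.

*Step 3: contradiction.* Let $\Lambda\subset\mathbb C^2$ be the Zariski closure of the projection of $\Gamma_0$ on coordinates $1$ and $l$. It is an irreducible curve. By Step 2 it meets the irreducible curve $-\kappa\Lambda$ in infinitely many points, so $\Lambda=-\kappa\Lambda$.

Thus $\Lambda$ contains $(-\kappa)^r(g_1(a),g_l(a))$ for every integer $r\ge0$. Because $\kappa>0$ and $\kappa\ne1$, these are infinitely many points of one line through the origin. So $\Lambda$ is that line. But $\Lambda$ also contains $(g_1(b),g_l(b))$, and $g_1(b)/g_l(b)\ne g_1(a)/g_l(a)$. This is the required contradiction. ∎
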